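\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\CC}{\mathbb C}
\newcommand{\bA}{\mathbf A}
\newcommand{\eps}{\varepsilon}

\title[Fej\'er-Riesz factorization in noncommuting variables]
{On a Fej\'er-Riesz factorization in noncommuting variables\\
and the limits of its validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Georgiou and Lindquist showed that a generalized trigonometric polynomial
$G^*\Lambda G$, where $G(z)=(I-zA)^{-1}B$ and $A$ is a stable matrix, has an outer
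spectral factor of the form $KG$ if it is positive definite on the unit circle.
We consider non-negative $G^*\Lambda G$ in $d$ noncommuting variables (the shifts
on Fock space), with finitely many inputs, a Hilbert state space, and joint
spectral radius $\rho(A)<1$. We prove that the factorization exists, and is
essentially unique, in each of three cases: the state space is finite-dimensional;
the prediction error is nonsingular; the input is scalar and
$\rho(A)<0.0907\ldots$. The first case gives the exact degree of the factor in the
rational Fej\'er-Riesz theorem of Jury and Martin. The other two require neither
rationality nor strict positivity, and rest on a Harnack inequality for outer
factors. In one variable the bound $0.0907\ldots$ can be replaced by $1$. For
$d\geq2$ it cannot: we construct a nonzero non-negative scalar symbol with
exponentially decaying coefficients that has no spectral factor. The exact critical
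rate of decay is left open.
\end{abstract}

\maketitle

\section{Introduction}

By the theorem of Fej\'er and Riesz, a trigonometric polynomial that is
non-negative on the unit circle equals $|g|^2$ there, for a polynomial $g$ of the
same degree with no roots in the open unit disc. Georgiou and Lindquist
\cite[Theorem 1.1]{GL} replaced the monomials by the rows of $G(z)=(I-zA)^{-1}B$,
for a reachable pair of matrices with $A$ stable and $B$ injective. They proved
that if $G^*\Lambda G$ is positive definite on the circle, then it equals
$G^*C^*\Omega CG$, where $CB=I$, $\Omega>0$, and $\det CG$ has no root in the closed
disc. They deferred the semidefinite case. For the form $CG$ of the outer factor,
see also \cite{FPZ}.

The purpose of this paper is to see how far this factorization reaches when strict
positivity is dropped, the single variable is replaced by several noncommuting
ones, and the state space is allowed to be infinite-dimensional.

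Fix an integer $d\geq1$. For a word $w=i_1\cdots i_k$ in the letters $1,\ldots,d$,
write $|w|=k$ and $z^w=z_{i_1}\cdots z_{i_k}$; the empty word is $\emptyset$. Given
a Hilbert space $\mathcal E$, the Fock space $\F(\mathcal E)$ consists of the series
$u=\sum_w u_wz^w$ with $u_w\in\mathcal E$ and $\|u\|^2=\sum_w\|u_w\|^2<\infty$. We
identify $z_j$ with the operator of left multiplication by $z_j$, so that
$z_i^*z_j=\delta_{ij}I$. More generally, a {\em multiplier} is an operator-valued
series that acts boundedly by left multiplication.

Our {\em standing assumptions} are as follows. The operators $A_1,\ldots,A_d$ and
$\Lambda=\Lambda^*$ are bounded on a Hilbert space $\X$, and $B:\CC^m\to\X$ is
injective. The pair $(A,B)$ is reachable, i.e., the ranges of the operators $A^wB$
span a dense subspace. Finally,
\[
\rho(A):=\lim_{k\to\infty}\Big\|\sum_{|w|=k}(A^w)^*A^w\Big\|^{1/(2k)}<1 .
\]
We set
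\begin{equation}\label{eq:p}
G(z):=\Big(I-\sum_{j=1}^dz_jA_j\Big)^{-1}B=\sum_wA^wB\,z^w,
\qquad p:=G^*\Lambda G .
\end{equation}
Then $p$ is a bounded operator on $\F(\CC^m)$. If $p\geq0$, its {\em prediction
error} is the $m\times m$ matrix $\Omega_p\geq0$ given by the Schur complement
\begin{equation}\label{eq:Omega}
a^*\Omega_pa=\inf\{\langle pu,u\rangle\mid u\in\F(\CC^m),\ u_\emptyset=a\}.
\end{equation}
Let $\rho_*=0.0907\ldots$ be the root in $(0,1)$ of
$\log(1/\rho)=2(1+\rho)/(1-\rho)$.

\begin{theorem}{\bf Generalized Fej\'er-Riesz theorem in $d$ variables:}
\label{thm:main}
Under the standing assumptions, let $p\geq0$, and suppose that at least one of the
following holds:
\begin{itemize}
\item[a)] $\X$ is finite-dimensional,
\item[b)] $\Omega_p$ is nonsingular,
\item[c)] $m=1$ and $\rho(A)<\rho_*$.
\end{itemize}
Then
\begin{equation}\label{eq:factor}
p=G^*C^*\,\Omega\,CG
\end{equation}
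for a bounded operator $C:\X\to\CC^m$ and an $m\times m$ matrix $\Omega$ such that
\begin{itemize}
\item[i)] $CB=I$,
\item[ii)] $\Omega\geq0$,
\item[iii)] $V:=\Omega^{1/2}CG$ is outer, i.e., its range is dense in
$\F(\range\Omega)$.
\end{itemize}
These conditions force $\Omega=\Omega_p$ and determine $\Omega C$. In case c),
$\Omega>0$ unless $p=0$.
\end{theorem}

When $d=1$, $\F(\CC^m)$ is the Hardy space, $\rho(A)$ is the spectral radius, and
$p$ is the Toeplitz operator with symbol $G(e^{i\theta})^*\Lambda G(e^{i\theta})$.
If this symbol is positive definite, then $\Omega_p>0$, the pair $(C,\Omega)$ is
unique, and $V$ is bounded below with dense range. Thus $V$ is invertible, and
$\det CG$ has no root in the closed disc. With $\dim\X<\infty$, this is the theorem
of \cite{GL}.

The restriction on $\rho(A)$ in c) looks like a defect of the proof. Indeed, if
$d=m=1$, a nonzero symbol is real analytic, so its logarithm is integrable, and b)
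holds by Szeg\H o's theorem whenever $\rho(A)<1$. Our second result shows that in
several variables some restriction is necessary.

\begin{theorem}{\bf Failure for slow exponential decay:}\label{thm:fail}
For every $d\geq2$ there exist $A,B,\Lambda$ satisfying the standing assumptions,
with $m=1$, such that $p\geq0$, $p\neq0$ and $\Omega_p=0$. The only multiplier $W$,
with any number of rows, for which $W^*W\leq p$ is $W=0$.
\end{theorem}

Let $\rho_d$ be the largest number in $[0,1]$ such that the conclusion of
Theorem~\ref{thm:main} holds for all $p\geq0$ with $m=1$ and $\rho(A)<\rho_d$. The
two theorems give
\[
\rho_1=1,\qquad \rho_*\leq\rho_d<1\quad\text{for all }d\geq2 .
\]
We do not determine $\rho_d$ for $d\geq2$, and we do not claim that $\rho_*$ is
optimal.

\begin{remark}\rm
For $d=1$, Theorem~\ref{thm:main} is within reach of classical factorization theory
and the non-strict positive real lemma \cite{youla,BF,rantzer,rozanov,DR}. Our
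contribution concerns $d\geq2$. There, Popescu \cite{P95,P06} factored the
non-negative multi-Toeplitz operators that are polynomial or invertible. The closest
work to ours is that of Jury and Martin \cite[Theorem 5]{JM}, who factored those
with a scalar rational symbol. They bound the degree of the factor and leave open
whether their bound is sharp. That the outer part of a given scalar rational
multiplier can be realized in the same state space is proved in
\cite[Theorem 5.2]{JMS}.

Case a) covers matrix-valued rational symbols and yields the exact degree
(Corollary~\ref{cor:degree}). Cases b) and c) go beyond rational symbols. By
Lemma~\ref{lem:realization} below, c) applies to every non-negative scalar symbol
whose coefficients decay at an exponential rate smaller than $\rho_*$, in particular
to entire symbols. Case b) answers affirmatively, for exponentially decaying
symbols, Popescu's question whether a scalar multi-Toeplitz operator with a nonzero
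factorable minorant is factorable \cite[Question 1]{JM}. The recent papers
\cite{KLM,JKV} treat a different problem, namely sums of squares for polynomials and
rational functions of unitary or Hermitian arguments.
\end{remark}

\section{Motivation and notation}

The kernel $G$ is the input-to-state map of the linear system
\[
x_\emptyset=Bu_\emptyset,\qquad x_{jw}=A_jx_w+Bu_{jw},
\]
which evolves on the tree of words, and
$\langle pu,u\rangle=\sum_w\langle\Lambda x_w,x_w\rangle$ is a quadratic cost. After
scaling $x_w$ and $u_w$ by $d^{|w|/2}$, this becomes the expected cost for a system
whose state operator is drawn at each step, independently and uniformly, from
$\sqrt d A_1,\ldots,\sqrt d A_d$. The condition $\rho(A)<1$ is then exponential
stability in mean square, and \eqref{eq:factor} completes the square in the cost by
means of a bounded function of the state. For the related theory of stationary
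processes on trees, see \cite{CJ}.

Let $R_j$ denote right multiplication by $z_j$. The multipliers are precisely the
bounded operators that commute with all $R_j$. For a series $W=\sum_wW_wz^w$ and
$0<s<1$ we write
\[
W^{(k)}=\sum_{|w|=k}W_wz^w,\qquad W[s]=\sum_{k\geq0}s^kW^{(k)} .
\]
The map $W\mapsto W[s]$ is multiplicative, and
$\|W^{(k)}\|^2=\|\sum_{|w|=k}W_w^*W_w\|$. In particular, $\rho(A)$ is the spectral
radius of the operator $\bA:=\sum_jz_jA_j$, so $G$ is a multiplier. For a
matrix-valued series put $\|W\|_2^2=\sum_w\trace W_w^*W_w$. The Cauchy-Schwarz
inequality gives
\begin{equation}\label{eq:l2}
\|W[s]\|\leq(1-s^2)^{-1/2}\|W\|_2 .
\end{equation}
The adjoint of a multiplier acts by $(W^*y)_w=\sum_vW_v^*y_{vw}$.

Let $\Gamma_\theta$ be the unitary operator that multiplies $u_w$ by
$e^{i|w|\theta}$. The $W^{(k)}$ are the Fourier coefficients of
$\theta\mapsto\Gamma_\theta W\Gamma_\theta^*$. Applying this to $W[s]$, we get
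\begin{equation}\label{eq:cauchy}
\|W^{(k)}\|\leq s^{-k}\|W[s]\| .
\end{equation}

A bounded operator $T$ on $\F(\CC^m)$ is {\em multi-Toeplitz} if
$R_i^*TR_j=\delta_{ij}T$ for all $i,j$. The operator $p$ has this property, and so
does $W^*TW$ if $T$ does and $W$ is a multiplier. The coefficients $T_w$ are defined
by $Ta=\sum_wT_wa\,z^w$ for constant series $a\in\CC^m$. If $T$ is Hermitian, the
Fourier coefficients of $\Gamma_\theta T\Gamma_\theta^*$ are the operators
$T^{(k)}=\sum_{|w|=k}T_wz^w$ and their adjoints. Hence
\[
T[s]:=T_\emptyset+\sum_{k\geq1}s^k\big(T^{(k)}+(T^{(k)})^*\big)
\]
is the average of $\Gamma_\theta T\Gamma_\theta^*$ against the Poisson kernel. The
pointwise bounds on that kernel show that, for $T\geq0$,
\begin{equation}\label{eq:harnack0}
\kappa(s)^{-1}T_\emptyset\leq T[s]\leq\kappa(s)T_\emptyset,
\qquad\kappa(s):=\frac{1+s}{1-s};
\end{equation}
compare \cite{P09}. The coefficients of $p$ are
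\begin{equation}\label{eq:coeff}
p_w=HA^wB,\qquad H:=B^*\sum_v(A^v)^*\Lambda A^v .
\end{equation}
Thus $\limsup_k\|p^{(k)}\|^{1/k}\leq\rho(A)$. Conversely, the standard backward
shift realization shows that every exponentially decaying symbol is of the form
\eqref{eq:p}.

\begin{lemma}\label{lem:realization}
Let $f$ be an $m\times m$ series with $\sum_wr^{2|w|}\|f_w\|^2<\infty$, where $r>1$.
There are a reachable pair $(A,B)$, with $B$ injective and $\rho(A)\leq1/r$, and
bounded operators $E_0,E$ such that $E_0G=I$ and $EG=f$. In particular, $f+f^*$ and
$I-f^*f$ are of the form $G^*\Lambda G$.
\end{lemma}

\begin{proof}
On $\CC^m\oplus\F(\CC^m)$ take $A_j=0\oplus r^{-1}R_j^*$ and
$Ba=a\oplus\sum_wr^{|w|}f_wa\,z^w$. Put $E_0(a\oplus y)=a$ and
$E(a\oplus y)=y_\emptyset$. Then $\sum_jA_j^*A_j\leq r^{-2}I$, $E_0G=I$, and
$EA^wB=f_w$. Now restrict to the closed span of the ranges of the $A^wB$.
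\end{proof}

\section{Geometry and factorization of non-negative multi-Toeplitz operators}

Throughout this section $T\geq0$ is a multi-Toeplitz operator on $\F(\CC^m)$, and
$\Omega_T$ is defined as in \eqref{eq:Omega}. The goal is Lemma~\ref{lem:harnack},
which controls an outer factor by its prediction error.

\subsection{Prediction and outer factors}
We call a square multiplier $V$ {\em outer} if the closure of its range is
$\F(\range V_\emptyset)$. The next two lemmas belong in substance to Popescu's theory
\cite{P95,P06}. We prove them in the form needed here.

\begin{lemma}\label{lem:outer}
\leavevmode
\begin{itemize}
\item[i)] If $\Omega_T=0$ and $W$ is a multiplier with $W^*W\leq T$, then $W=0$.
\item[ii)] Let $T=V^*V$ for an $m\times m$ multiplier $V$ with $V_\emptyset\geq0$.
Then $V$ is outer if and only if $V_\emptyset=\Omega_T^{1/2}$. There is at most one
such outer $V$.
\end{itemize}
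\end{lemma}

\begin{proof}
i) If $W\neq0$, let $k$ be least with $W^{(k)}\neq0$. The part of $Wu$ of degree $k$
is $W^{(k)}u_\emptyset$. Hence $a^*\Omega_Ta\geq\|W^{(k)}a\|^2$ for all $a$, and
$\Omega_T\neq0$.

ii) If $u_\emptyset=a$, then
$\langle Tu,u\rangle=\|V_\emptyset a\|^2+\|Vu-V_\emptyset a\|^2$. Therefore
$V_\emptyset=\Omega_T^{1/2}$ if and only if
\begin{equation}\label{eq:approx}
\inf\{\|Vu-V_\emptyset a\|\mid u_\emptyset=a\}=0\quad\text{for all }a\in\CC^m .
\end{equation}
Let $\mathcal E=\range V_\emptyset$. If $V$ is outer, then
$V_\emptyset a-Va=\sum_jy_jz_j$ with $y_j\in\F(\mathcal E)$. Approximating each $y_j$
by some $Vu_j$ and taking $u=a+\sum_ju_jz_j$ gives \eqref{eq:approx}.

Conversely, assume \eqref{eq:approx}. The closure of the range of $V$ contains the
constants in $\mathcal E$ and is invariant under the $R_j$, so it contains
$\F(\mathcal E)$. Let $W=(I-\Pi)V$, with $\Pi$ the orthogonal projection onto
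$\mathcal E$. By \eqref{eq:approx}, $\Omega_{W^*W}=0$, and so $W=0$ by i). Thus $V$
is outer.

If $V'$ is a second such factor, then $Vu\mapsto V'u$ extends to a unitary operator
on $\F(\mathcal E)$ that commutes with the $R_j$. Along a minimizing sequence for
\eqref{eq:Omega}, both $Vu$ and $V'u$ tend to $\Omega_T^{1/2}a$. Hence this unitary
operator fixes the constants, and it is the identity.
\end{proof}

\begin{lemma}\label{lem:strict}
If $T$ is invertible, then $T=V^*V$ for an invertible multiplier $V$ with
$V_\emptyset=\Omega_T^{1/2}$. Its inverse $U$ satisfies
\begin{equation}\label{eq:normal}
TUa=\Omega_T^{1/2}a,\qquad a\in\CC^m .
\end{equation}
\end{lemma}

\begin{proof}
By the Schur complement formula, $\Omega_T^{-1}$ is the compression of $T^{-1}$ to
the constants. Give $\F(\CC^m)$ the equivalent inner product
$\langle T\cdot,\cdot\rangle$. The $R_j$ remain isometries with orthogonal ranges.
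The orthogonal complement of these ranges is now $T^{-1}\CC^m$, and
$a\mapsto T^{-1}\Omega_T^{1/2}a$ maps $\CC^m$ isometrically onto it. Since no nonzero
series vanishes to every order, the Wold decomposition shows that the space is the
orthogonal sum of the subspaces $(T^{-1}\CC^m)z^w$. Hence
$U(az^w):=(T^{-1}\Omega_T^{1/2}a)z^w$ defines an invertible multiplier with
$U^*TU=I$ and $U_\emptyset=\Omega_T^{-1/2}$.
\end{proof}

\subsection{A Harnack inequality for outer factors}
For $d=m=1$ the following lemma is Harnack's inequality for $-\log|V|$. In place of
the logarithm we use a multiplicative integral, an idea that goes back to Potapov
\cite{potapov} for matrix functions of one variable. What matters is that the bounds
do not involve $\|T^{-1}\|$.

\begin{lemma}\label{lem:harnack}
Let $T\leq I$ be invertible, let $V$ be as in Lemma~\ref{lem:strict}, and let
$0<s<1$. Then
\begin{equation}\label{eq:lower}
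\|V[s]^{-1}\|^2\leq(\det\Omega_T)^{-\kappa(s)} .
\end{equation}
If $m=1$, then also
\begin{equation}\label{eq:upper}
\|V[s]\|^2\leq\Omega_T^{\,1/\kappa(s)} .
\end{equation}
\end{lemma}

\begin{proof}
For $0\leq t\leq1$ apply Lemma~\ref{lem:strict} to $T_t=I-t(I-T)$, and call the
resulting objects $V_t$, $U_t$, $\Omega_t$. Thus $V_0=I$ and $V_1=V$. The matrix
$\Omega_t$ is smooth in $t$, and by \eqref{eq:normal} so is $U_t$, in the norm
$\|\cdot\|_2$. Put
\[
M_t=V_t\dot U_t,\qquad D_t=U_t^*(I-T)U_t .
\]
Then $\|M_t\|_2<\infty$, and $D_t$ is a non-negative multi-Toeplitz operator.
Differentiate \eqref{eq:normal} and apply $U_t^*$. Since $U_t^*T_t=V_t$, we obtain
\[
M_ta=D_ta+\Omega_t^{-1/2}\Big(\frac{d}{dt}\Omega_t^{1/2}\Big)a .
\]
The constant term of $M_t$ is
$(M_t)_\emptyset=-(\frac{d}{dt}\Omega_t^{1/2})\Omega_t^{-1/2}$, so the last summand
equals $-(M_t)_\emptyset^*a$. Comparing coefficients, we find
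\[
M_t[s]+M_t[s]^*=D_t[s],\qquad
\delta_t:=\trace(D_t)_\emptyset=-\frac{d}{dt}\log\det\Omega_t .
\]
In particular, $\int_0^1\delta_t\,dt=-\log\det\Omega_T$.

By \eqref{eq:l2}, $U_t[s]$ is smooth in $t$ in operator norm. Its inverse $V_t[s]$
therefore satisfies $\frac{d}{dt}V_t[s]=-M_t[s]V_t[s]$. For fixed $u$ and
$y_t=V_t[s]u$, it follows that
\[
\frac{d}{dt}\|y_t\|^2=-\langle D_t[s]y_t,y_t\rangle .
\]
By \eqref{eq:harnack0}, $D_t[s]\leq\kappa(s)\delta_tI$. Integration gives
$\|y_1\|^2\geq(\det\Omega_T)^{\kappa(s)}\|u\|^2$, which is \eqref{eq:lower}. If
$m=1$, then $(D_t)_\emptyset=\delta_t$, so \eqref{eq:harnack0} also gives
$D_t[s]\geq\kappa(s)^{-1}\delta_tI$. This yields \eqref{eq:upper} in the same way.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

If $(C,\Omega)$ satisfies \eqref{eq:factor} and i)--iii), then
$V_\emptyset=\Omega^{1/2}$. By Lemma~\ref{lem:outer}, $\Omega=\Omega_p$ and $V$ is
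unique. By reachability, the coefficients $\Omega^{1/2}CA^wB$ of $V$ determine
$\Omega C$. It remains to prove existence, and that $\Omega_p>0$ in case c) when
$p\neq0$.

If $p=0$, take $\Omega=0$ and any left inverse $C$ of $B$. Otherwise scale $\Lambda$
so that $0<\|p\|<1$. Since $(I-\bA)G=B$, the operator $G$ is bounded below. Hence,
for small $\eps>0$,
\[
p_\eps:=G^*(\Lambda+\eps I)G
\]
is invertible and $0\leq p_\eps\leq I$. Let $V_\eps$, $U_\eps$, $\Omega_\eps$ be given
by Lemma~\ref{lem:strict}, and let $H_\eps$ be as in \eqref{eq:coeff}. The $H_\eps$
are uniformly bounded, and \eqref{eq:Omega} shows that $\Omega_\eps$ decreases to
$\Omega_p$ as $\eps\downarrow0$. From $V_\eps=U_\eps^*p_\eps$ and \eqref{eq:coeff}
we get $(V_\eps)_w=\sum_v(U_\eps)_v^*H_\eps A^vA^wB$. In other words,
\[
V_\eps=K_\eps G,\qquad K_\eps:=\sum_{k\geq0}\sum_{|v|=k}(U_\eps)_v^*H_\eps A^v .
\]
The inner sum is a row times a column, and its norm is at most
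$\|U_\eps^{(k)}\|\,\|H_\eps\|\,\|\bA^k\|$. Thus, for any $s\in(\rho(A),1)$,
\eqref{eq:cauchy} and \eqref{eq:lower} give
\begin{equation}\label{eq:K}
\|K_\eps\|\leq\|U_\eps[s]\|\,\|H_\eps\|\sum_{k\geq0}s^{-k}\|\bA^k\|
\leq c\,(\det\Omega_\eps)^{-\kappa(s)/2}.
\end{equation}
Here and in the rest of this proof, $c$ stands for constants independent of $\eps$.
We claim that $\|K_\eps\|$ stays bounded as $\eps\downarrow0$.

In case a), the Gramian $Y=\sum_wA^wBB^*(A^w)^*$ is a positive definite matrix, and
\[
\trace(K_\eps YK_\eps^*)=\|V_\eps\|_2^2=\trace(p_\eps)_\emptyset\leq m .
\]
In case b), the claim follows from \eqref{eq:K}, since
$\Omega_\eps\geq\Omega_p>0$.

In case c), we show that b) holds. The idea is that if $\Omega_\eps$ were small, then
\eqref{eq:upper} would make the low-order terms of $V_\eps$ small, while \eqref{eq:K}
would still control the high-order terms. The function $\kappa(s)/\log(1/s)$ is
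increasing and equals $1/2$ at $s=\rho_*$. Also,
$\kappa(\sigma)\log(1/\sigma)\to2$ as $\sigma\uparrow1$. We may therefore fix
$s\in(\rho(A),\rho_*)$, then $\tau<1/2$, and then $\sigma\in(0,1)$, such that
\[
\frac{\kappa(s)}{\log(1/s)}<\tau<\frac1{\kappa(\sigma)\log(1/\sigma)} .
\]
Write $\Omega_\eps=e^{-2L}$, with $L\geq0$. By \eqref{eq:cauchy} and
\eqref{eq:upper} on the one hand, and by \eqref{eq:K} and
$V_\eps^{(k)}=K_\eps\bA^kB$ on the other,
\[
\|V_\eps^{(k)}\|\leq\sigma^{-k}e^{-L/\kappa(\sigma)},\qquad
\|V_\eps^{(k)}\|\leq c\,s^ke^{\kappa(s)L}.
\]
Use the first bound for $k\leq\tau L$ and the second for $k>\tau L$. Summing the two
geometric series gives
\[
p_\emptyset^{1/2}\leq\|V_\eps\|_2\leq\sum_k\|V_\eps^{(k)}\|
\leq c\,e^{L(\tau\log(1/\sigma)-1/\kappa(\sigma))}
+c\,e^{L(\kappa(s)-\tau\log(1/s))}.
\]
Both exponents are negative multiples of $L$. Moreover $p_\emptyset>0$, because every
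diagonal entry of the nonzero operator $p\geq0$ equals $p_\emptyset$. Hence $L$ is
bounded as $\eps\downarrow0$, and $\Omega_p>0$. This proves the claim in all three
cases.

Now choose a sequence $\eps\downarrow0$ along which the $m$ rows of $K_\eps$ converge
weakly, to the rows of a bounded operator $K$. Each coefficient $K_\eps A^wB$
converges, and the series $K_\eps G=\sum_kK_\eps\bA^kB$ converges in norm uniformly
in $\eps$. Therefore $V_\eps\to V:=KG$ in operator norm. It follows that $V^*V=p$
and $KB=V_\emptyset=\Omega^{1/2}$, where $\Omega:=\Omega_p$. By
Lemma~\ref{lem:outer}, $V$ is outer. In particular $V=\Pi KG$, where $\Pi$ is the
orthogonal projection onto $\range\Omega$. With $\dagger$ denoting the Moore-Penrose
inverse, set
\[
C=(\Omega^{1/2})^\dagger K+(I-\Pi)B^\dagger .
\]
Then $CB=I$ and $\Omega^{1/2}CG=\Pi KG=V$, as required. \hfill$\Box$

\medskip
Condition iii) has the expected consequence for zeros. For a tuple $Z$ of
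$N\times N$ matrices with $\sum_jZ_jZ_j^*<I$, write $V(Z)=\sum_wV_w\otimes Z^w$.

\begin{corollary}
In Theorem~\ref{thm:main}, the range of $V(Z)$ is $(\range\Omega)\otimes\CC^N$ for
every such $Z$. If $\Omega>0$, then $\det(CG)(Z)\neq0$.
\end{corollary}

\begin{proof}
Let $\sum_jZ_jZ_j^*\leq s^2I$ with $s<1$. Then
$\|W^{(k)}(Z)\|\leq s^k\|W^{(k)}\|$ for any series $W$, so \eqref{eq:l2} holds with
$W(Z)$ in place of $W[s]$. By iii) there is a matrix polynomial $Q$ with
$\|VQ-\Pi\|_2<(1-s^2)^{1/2}$. Hence $V(Z)Q(Z)$ restricts to an invertible operator
on $(\range\Omega)\otimes\CC^N$.
\end{proof}

Next consider rational multipliers, i.e., those with a realization
\begin{equation}\label{eq:FM}
f=f_\emptyset+\hat C\Big(I-\sum_jz_j\hat A_j\Big)^{-1}\sum_jz_j\hat B_j,
\qquad\hat A_j\in\CC^{n\times n},\quad\rho(\hat A)<1;
\end{equation}
see \cite{JMS}. Let $\deg f$ be the least possible $n$.

\begin{corollary}\label{cor:degree}
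If $f$ is an $m\times m$ rational multiplier with $f+f^*\geq0$, then $f+f^*=V^*V$
for an outer rational multiplier $V$ with $\deg V=\deg f$.
\end{corollary}

\begin{proof}
To the realization \eqref{eq:FM} associate
\[
A_j=\begin{bmatrix}0&0\\ \hat B_j&\hat A_j\end{bmatrix},\quad
B=\begin{bmatrix}I\\0\end{bmatrix},\quad\text{so that}\quad
G=\begin{bmatrix}I\\ (I-\sum_jz_j\hat A_j)^{-1}\sum_jz_j\hat B_j\end{bmatrix}.
\]
Then $\rho(A)<1$, every series $KG$ has degree at most $n$, and $f+f^*$ is of the
form $G^*\Lambda G$. Case a), applied on the reachable subspace, gives
$\deg V\leq\deg f$. Now make the same construction from a realization of $V$ of
least size, so that $V=KG$ and $f+f^*=G^*K^*KG$. By \eqref{eq:coeff}, $f$ differs
from a series $HG$ by a constant. Hence $\deg f\leq\deg V$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fail}}

We average a family of noncommutative Clark measures (see \cite{JMclark}) over a
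closed curve, in the spirit of Aleksandrov's disintegration theorem. The curve is
real analytic, which will give exponential decay. It lies in a hole of the range of
a polynomial, which will make the prediction error vanish. Only the variables $z_1$
and $z_2$ enter the construction.

\subsection{The curve}
Let $b(\zeta)=(1+\frac34\zeta)^4$, and let $\mathcal K$ be the image under $b$ of the
closed unit disc. Then $1\in\mathcal K$ and $0\notin\mathcal K$. The disc with center
$1$ and radius $\frac34$ contains the segment from $(1-i)/2$ to $(1+i)/2$, whose
fourth power is a closed curve winding once around $0$. Hence the component
$\mathcal U$ of $\CC\setminus\mathcal K$ that contains $0$ is bounded. The function
\[
N(\lambda)=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{|\lambda-b(e^{i\theta})|^2},
\qquad\lambda\in\mathcal U,
\]
is real analytic. By the open mapping theorem, each point of $\partial\mathcal U$ is
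a value of $b$ on the unit circle, and at such a point the integral diverges. By
Fatou's lemma, $N\to\infty$ at $\partial\mathcal U$.

By Sard's theorem, there is an $\alpha>0$ such that $\alpha^{-2}>N(0)$ is a regular
value of $N$. The corresponding level set is a nonempty compact real analytic
one-dimensional manifold. Let $\gamma$ be one of its components. Parametrize $\gamma$
proportionally to arc length by a $2\pi$-periodic real analytic function
$\lambda(t)$. The normal derivative of $N$ does not vanish on $\gamma$, so we may
choose the orientation so that $N$ decreases to the left. Then $\lambda$ extends
holomorphically to a neighborhood of a strip $|\operatorname{Im}t|\leq\eta$, and, if
$\eta>0$ is small, it maps the strip into $\mathcal U$ and
\begin{equation}\label{eq:levels}
\alpha^2N(\lambda(t))=1,\qquad\alpha^2N(\lambda(t+i\eta))<1
\qquad\text{for all real }t .
\end{equation}

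The union of $\mathcal K$ and the unbounded component of its complement is connected
and misses $\gamma$. So the point $1$ lies outside $\gamma$, and Runge's theorem
provides a polynomial $\phi$ with
\begin{equation}\label{eq:runge}
\phi(1)=1,\qquad|\phi|\leq\tfrac12\ \text{ on }\gamma .
\end{equation}

\subsection{The symbol and its decay}
For $t$ in the strip define
\[
g_t(\zeta)=\frac{\alpha}{\lambda(t)-b(\zeta)}=\sum_{k\geq0}g_{t,k}\zeta^k,\qquad
h_t(\zeta)=\sum_{k\geq0}h_{t,k}\zeta^k,\quad
h_{t,k}=\sum_{j\geq0}\overline{g_{\bar t,j}}\,g_{t,j+k}.
\]
The coefficients $g_{t,k}$ and $h_{t,k}$ are holomorphic and periodic in $t$. Since
$\lambda(t)$ stays in a compact set disjoint from $\mathcal K$, they are
$O(r_0^{-k})$ for some $r_0>1$, uniformly in $t$. Also
$\sum_k|g_{t,k}|^2=\alpha^2N(\lambda(t))$, so $h_{t,0}=1$ for real $t$. Consider the
formal series
\[
f_t=h_t(z_1)\sum_{k\geq0}\big(z_2\,g_t(z_1)\big)^k,\qquad
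f=\frac1{2\pi}\int_0^{2\pi}f_t\,dt-\frac12,
\]
where the integral is taken coefficientwise. The coefficient in $f_t$ of
$z_1^{j_0}z_2z_1^{j_1}\cdots z_2z_1^{j_k}$ is
$h_{t,j_0}g_{t,j_1}\cdots g_{t,j_k}$. By Cauchy's theorem, we may therefore move the
path of integration to the line $\operatorname{Im}t=\eta$. Furthermore,
\[
\sum_wr^{2|w|}|(f_t)_w|^2
=\Big(\sum_jr^{2j}|h_{t,j}|^2\Big)
\sum_{k\geq0}\Big(r^2\sum_jr^{2j}|g_{t,j}|^2\Big)^k .
\]
By \eqref{eq:levels} and compactness, there is an $r\in(1,r_0)$ for which this is
bounded on that line. Consequently $\sum_wr^{2|w|}|f_w|^2<\infty$. By
Lemma~\ref{lem:realization},
\[
p:=f+f^*
\]
is of the form $G^*\Lambda G$, for data that satisfy the standing assumptions with
$m=1$ and $\rho(A)\leq1/r<1$. Since $p_\emptyset=1$, we have $p\neq0$.

\subsection{Positivity and prediction}
Fix a real $t$, and regard $g=g_t(z_1)$, $h=h_t(z_1)$ and $\Theta=gz_2$ as
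multipliers. The relations $z_i^*z_j=\delta_{ij}I$ and $h_{t,0}=1$ give
\[
g^*g=h+h^*-I,\qquad g^*gz_2=hz_2,\qquad\Theta^*\Theta=I .
\]
For $0<\sigma<1$ put $W_\sigma=\sqrt{1-\sigma^2}\,(I-\sigma\Theta)^{-1}g$. Since
$\Theta$ is an isometry and $\Theta^kg=g(z_2g)^k$,
\begin{align*}
W_\sigma^*W_\sigma
&=g^*\big[(I-\sigma\Theta)^{-1}+(I-\sigma\Theta^*)^{-1}-I\big]g\\
&=f_{t,\sigma}+f_{t,\sigma}^*-I,\qquad\text{where }
f_{t,\sigma}:=h\sum_{k\geq0}\sigma^k(z_2g)^k .
\end{align*}
If $u$ is a polynomial in $z_1,\ldots,z_d$, then $\|W_\sigma u\|^2$ thus involves
only finitely many coefficients of $f_{t,\sigma}$. As $\sigma\uparrow1$, these tend
to the coefficients of $f_t$. Hence
\[
q_t(u):=\lim_{\sigma\uparrow1}\|W_\sigma u\|^2
\]
is a non-negative quadratic form on polynomials, with $q_t(1)=1$, and
\begin{equation}\label{eq:average}
\langle pu,u\rangle=\frac1{2\pi}\int_0^{2\pi}q_t(u)\,dt .
\end{equation}
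Since $p$ is bounded and the polynomials are dense, $p\geq0$.

Finally, let $F=b(z_1)+\alpha z_2$, a polynomial that does not depend on $t$. By the
definition of $g$,
\[
g\,(\lambda(t)-F)=\alpha(I-\Theta).
\]
The operator
$(I-\sigma\Theta)^{-1}(I-\Theta)=I-(1-\sigma)\Theta(I-\sigma\Theta)^{-1}$ has norm at
most $2$. Hence $q_t((\lambda(t)-F)u)=0$ for every polynomial $u$. The difference
$\phi(F)^n-\phi(\lambda(t))^n$ is of this form, so the Cauchy-Schwarz inequality for
$q_t$ gives
\[
q_t(\phi(F)^n)=|\phi(\lambda(t))|^{2n}.
\]
By \eqref{eq:runge} and \eqref{eq:average}, the polynomials $u_n=\phi(F)^n$ satisfy
$\langle pu_n,u_n\rangle\leq4^{-n}$. Their constant term is $\phi(b(0))^n=1$. Thus
$\Omega_p=0$, and Lemma~\ref{lem:outer}\,i) completes the proof. \hfill$\Box$

\medskip
A scalar multiplier $\beta$ with $\|\beta\|\leq1$ is {\em inner} if
$\beta^*\beta=I$, and {\em column-extreme} if $\beta^*\beta+W^*W\leq I$ forces the
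multiplier $W$ to vanish. Jury and Martin \cite[Theorem 4]{JM} proved that rational
column-extreme multipliers are inner. Our two theorems show that beyond rational
multipliers the answer depends on the rate
$\varrho(\beta):=\limsup_k\|\beta^{(k)}\|^{1/k}$.

\begin{corollary}
A column-extreme multiplier $\beta$ with $\varrho(\beta)<\rho_*$ is inner. For every
$d\geq2$ there is a column-extreme multiplier with $\varrho(\beta)<1$ that is not
inner.
\end{corollary}

\begin{proof}
For the first statement, apply Lemma~\ref{lem:realization} and case c) of
Theorem~\ref{thm:main} to $I-\beta^*\beta$. For the second, let $f$ be as above.
Since $f+f^*\geq0$, the multiplier $I+f$ is invertible. By continuity, so is
$I+f(r'z)$ for some $r'>1$. Thus $\beta=(I-f)(I+f)^{-1}$ has $\varrho(\beta)<1$, and
\[
(I+f)^*(I-\beta^*\beta)(I+f)=2p .
\]
Hence $\beta$ is contractive and not inner. It is column-extreme by
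Lemma~\ref{lem:outer}\,i).
\end{proof}

\begin{remark}\rm
The hypothesis $m=1$ in c) cannot be dropped either, because of a classical
obstruction for rank-deficient spectral densities \cite{rozanov}. Take the symbol
$\psi^*\psi$ on the unit circle, with $\psi(\zeta)=[\,1,\ e^{1/\zeta}\,]$. Its
coefficients decay faster than any exponential. A function $\varphi\in L^2$ with
$\int\varphi\,\psi u\,d\theta=0$ for all $u\in\zeta H^2(\CC^2)$ satisfies
$\varphi\in H^2$ and $\varphi e^{1/\zeta}\in H^2$. The essential singularity at the
origin forces $\varphi=0$. So these functions $\psi u$ are dense in $L^2$, and the
prediction error is zero. Reading the symbol in the variable $z_1$ and using
Lemma~\ref{lem:realization}, we obtain for every $d$ a nonzero $p\geq0$ with $m=2$,
with $\rho(A)$ as small as we please, and with no spectral factor.
\end{remark}

\end{document}
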